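# Testing Conditional Independence after Slow Regression: Which Binary Interactions Can Be Trusted?

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepBET tests whether $X$ and $Y$ are independent given $Z$ by regressing both on $Z$ and examining interactions between the binary digits of the residual ranks. This paper asks how accurate the regressions must be for a given interaction to keep its null distribution. We attach an explicit integer order to every product of digits. With regression rates $n^{-\alpha}$ and $n^{-\beta}$, an interaction of orders $k$ and $l$ is valid if and only if $k\alpha+l\beta>1/2$.

Under Gaussian noise, the order is 1 or 2 according to the parity of the number of digits. Under logistic noise it equals the number of digits, so interactions with enough digits tolerate any polynomial rate. No other smooth law has order equal to the number of digits. The leading bias in the logistic case is governed by free cumulants rather than classical ones.

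For unknown noise, we replace the quantile cuts by a necklace splitting of shifted residuals. The resulting binary test is valid at any prescribed polynomial rate and keeps root-$n$ power outside an explicit family of finite-rank alternatives.

## 1 Introduction

Tests of conditional independence are a basic tool of causal discovery and variable selection. When the confounder $Z$ is high-dimensional, a common strategy is to remove its effect with a flexible regression and then test the residuals. Such regressions converge slowly. Their errors are functions of the same $Z$, so they can create dependence that the noise variables do not have.

This article concerns the problem
$$H_0: X\perp\!\!\!\perp Y\mid Z\quad\text{versus}\quad H_1: X\not\perp\!\!\!\perp Y\mid Z$$
in the additive noise model. The DeepBET procedure of [Yang et al., 2025] applies the binary expansion test of [Zhang, 2019] to neural network residuals. When it rejects, it also reports which interaction of binary digits is responsible. We ask *which of these interactions can be forged by regression error, and at what regression rates*.

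Earlier guarantees are of three kinds. The first requires the product of the two errors to be $o(n^{-1/2})$, or each to be $o(n^{-1/4})$. It covers residual covariances [Shah and Peters, 2020, Tang et al., 2026, Ai and Niu, 2026], partial copulas [Petersen and Hansen, 2021] and generative methods [Zhang et al., 2024]. The second reaches slower rates through higher-order orthogonal estimating functions. These are built from a specified likelihood [Waterman and Lindsay, 1996, Bonhomme et al., 2024] or, in the partially linear model, from moments of non-Gaussian noise [Mackey et al., 2018, Jin et al., 2025]. The last paper, which attains every order using estimated cumulants, is the closest to ours. The third is Theorem 1 of [Yang et al., 2025], which asserts validity of every interaction without a product condition and attributes this to the binary form of the statistics.

None of these settles the question. The first kind treats all interactions alike. The second concerns smooth, specially constructed moment functions and does not account for ranking. The third, as we show, cannot be deduced from a convergence rate alone. Nevertheless, binary digits do have a mechanism that cancels regression error.

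We make three contributions. First, we find the exact rate threshold of each interaction under smooth noise. Ranking imposes conditions beyond those of higher-order Neyman orthogonality. Second, we determine how the threshold depends on the number of digits. This characterizes the logistic law, for which we also compute the leading bias. Finally, we construct binary statistics of any order for unknown noise, with no moment assumptions on the noise and no density estimation.

Section 2 states the results, Section 3 illustrates them, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 The order of a binary interaction

Let $X=h(Z)+\epsilon$ and $Y=g(Z)+\nu$, where $(\epsilon,\nu)$ is independent of $Z$ and the law of $Z$ has no atoms. Then $H_0$ says that $\epsilon$ and $\nu$ are independent. Their distribution functions $F$ and $G$ are fixed and satisfy the following condition.

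**(C1)** $F$ and $G$ have positive, infinitely differentiable densities on $\mathbb R$, all of whose derivatives are integrable.

We condition on the training sample, so the fits $\hat h,\hat g$ are arbitrary functions that may change with $n$. Put $\delta=h(Z)-\hat h(Z)$ and $\eta=g(Z)-\hat g(Z)$. A separate i.i.d. sample of size $n$ gives the residuals
$$\hat\epsilon_i=\epsilon_i+\delta_i,\qquad \hat\nu_i=\nu_i+\eta_i .$$
For $\alpha,\beta>0$, let $\mathcal E_p(\alpha,\beta)$ be the class of sequences of fits with $\|\delta\|_p=O(n^{-\alpha})$ and $\|\eta\|_p=O(n^{-\beta})$. A limit that holds along every such sequence also holds unconditionally when these bounds hold in probability.

### 2.1 Exact rate thresholds

Write $u\in(0,1]$ as $u=\frac12+\sum_{i\ge1}2^{-i-1}\rho_i(u)$, with left-continuous digits $\rho_i\in\{-1,1\}$. For a finite nonempty set $\mathbf a$ of positions, let $w_{\mathbf a}=\prod_{i\in\mathbf a}\rho_i$. Its number of digits is $|\mathbf a|$. If $\hat U_i,\hat V_i$ are the residual ranks divided by $n$, the DeepBET statistic of the interaction $\mathbf{ab}$ is
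$$\hat S_{\mathbf{ab}}=\sum_{i=1}^n w_{\mathbf a}(\hat U_i)\,w_{\mathbf b}(\hat V_i).$$
All positions are at most a fixed depth $d$, and $n$ runs through multiples of $2^{d+1}$.

We call $\mathbf{ab}$ *valid* on a class if, under $H_0$, $n^{-1/2}\hat S_{\mathbf{ab}}\to N(0,1)$ in distribution along every sequence in the class. This is the limit of the standardized hypergeometric law used for calibration.

Let $q_j=F^{(j)}\circ F^{-1}$. Thus $q=q_1$ is the density-quantile function, and $q_{j+1}=q\,q_j'$. Consider tuples $\pi=(j;i_1,\dots,i_m)$ with $j\ge1$, $m\ge0$ and all $i_s\ge2$. The size of $\pi$ is $|\pi|=j+i_1+\dots+i_m$. Define
$$K_\pi=q_j\quad(m=0),\qquad K_\pi=\frac{d^{m-1}}{du^{m-1}}\big(q_j'\,q_{i_1}\cdots q_{i_m}\big)\quad(m\ge1).$$
If $w_{\mathbf a}$ jumps by $c_s$ at the points $u_s\in(0,1)$, put $\Lambda_{\mathbf a}(K)=-\sum_s c_sK(u_s)$. The *order* of $\mathbf a$ is
$$\kappa_F(\mathbf a)=\min\{|\pi|:\Lambda_{\mathbf a}(K_\pi)\ne0\},$$
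with $\min\emptyset=\infty$. It does not depend on the location or scale of $F$.

**Theorem 1.** *Assume (C1). Let $k\le\kappa_F(\mathbf a)$ and $l\le\kappa_G(\mathbf b)$ be positive integers.*

*(i) If $k\alpha+l\beta>1/2$, then $\mathbf{ab}$ is valid on $\mathcal E_{k+l}(\alpha,\beta)$. Finitely many distinct interactions to which this applies are asymptotically independent under $H_0$.*

*(ii) If $k=\kappa_F(\mathbf a)$, $l=\kappa_G(\mathbf b)$ and $k\alpha+l\beta\le1/2$, then $\mathbf{ab}$ is not valid even on $\mathcal E_\infty(\alpha,\beta)$. If the inequality is strict, then under $H_0$, $n^{-1/2}\hat S_{\mathbf{ab}}\to\infty$ in probability along some sequence in that class.*

The conditions $\Lambda_{\mathbf a}(q_j)=0$ express Neyman orthogonality of $w_{\mathbf a}\circ F$ to successive orders. The conditions with $m\ge1$ arise because regression error also moves the quantiles. Section 3 shows that they are not redundant.

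Since $\Lambda_{\{1\}}(q)=-2q(1/2)\ne0$, the first digit has order 1 for every noise law. The proof of Theorem 1 in [Yang et al., 2025] uses the fits only through their mean-square rate, so it cannot be correct when that rate is $n^{-1/4}$ or slower. In its Step 2, a derivative evaluated at an intermediate point is bounded as if it were evaluated at the observation. We do not claim that any particular network produces the worst-case errors.

### 2.2 Logistic noise

**Theorem 2.** *Assume (C1). For every $k\ge1$,*
$$\min_{|\mathbf a|\ge k}\kappa_F(\mathbf a)=\begin{cases}\lceil k/(D-1)\rceil&\text{if $q$ is a polynomial of degree $D$,}\\ 1&\text{if $q$ is not a polynomial,}\end{cases}$$
*where the minimum is over all depths. The following are equivalent:*

*(a) $F$ is logistic;*

*(b) $\kappa_F(\mathbf a)=|\mathbf a|$ for all $\mathbf a$;*

*(c) $\kappa_F(\mathbf a)\ge2$ whenever $|\mathbf a|\ge2$.*

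*If $F$ is Gaussian, then $\kappa_F(\mathbf a)=1$ for odd $|\mathbf a|$ and $\kappa_F(\mathbf a)=2$ for even $|\mathbf a|$.*

For logistic noise, therefore, the unmodified statistic $\hat S_{\mathbf{ab}}$ is valid exactly when
$$|\mathbf a|\,\alpha+|\mathbf b|\,\beta>1/2 .$$
Each additional digit removes one more power of the regression error. The source of this cancellation is the identity of [Prouhet, 1851]: a product of $k$ digits annihilates polynomials of degree less than $k$.

The remaining bias has a closed form. Let $\xi$ be bounded and centered, with moments $\mu_i$. Let $v=v(u)$ be the power series solving $u=\sum_{i\ge0}\mu_iv^{i+1}$. The free cumulants $R_j(\xi)$ [Voiculescu, 1986] and the free Appell polynomials $P^\xi_k$ [Anshelevich, 2004] are defined by
$$\frac uv=1+\sum_{j\ge2}R_j(\xi)u^j,\qquad \frac{v}{1-tv}=\sum_{k\ge0}P_k^\xi(t)\,u^{k+1}.\tag{1}$$
For example, $P_1=t$, $P_2=t^2-\mu_2$ and $P_3=t^3-2\mu_2t-\mu_3$. Put
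$$C_{\mathbf a}=(|\mathbf a|+1)!\prod_{i\in\mathbf a}2^{-i-1}.$$

**Theorem 3.** *Let $F$ and $G$ be standard logistic. Put $k=|\mathbf a|$ and $l=|\mathbf b|$, and suppose $k\alpha+l\beta+\min(\alpha,\beta)>1/2$. Center $\delta$ and $\eta$, which does not change the ranks. Under $H_0$, along every sequence in $\mathcal E_\infty(\alpha,\beta)$,*
$$n^{-1/2}\hat S_{\mathbf{ab}}-\sqrt n\,C_{\mathbf a}C_{\mathbf b}\,E\{P_k^\delta(\delta)P_l^\eta(\eta)\}\to N(0,1).$$
*If $l=1$ and $\eta=\delta$, the expectation is the free cumulant $R_{k+1}(\delta)$.*

### 2.3 Necklace splitting for unknown noise

By Theorem 2, adding digits cannot guarantee a higher order unless $q$ is a polynomial. For other laws we move the cut points.

Fix $k\ge1$ and $\gamma\in(\frac1{4k},\frac1{2k}]$, and let $\tau=n^{-\gamma}$. A *$k$-fair bit* is a step function $\hat\phi:\mathbb R\to\{-1,1\}$, computed from the unordered residuals $\hat\epsilon_i$, whose number of jumps is bounded in $n$ and which satisfies
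$$\sum_i\hat\phi(\hat\epsilon_i)=0,\qquad \Big|\sum_i\hat\phi(\hat\epsilon_i+j\tau)\Big|\le2\quad(1\le j<k).\tag{2}$$
Fair bits $\hat\psi$ for the $\hat\nu_i$ are defined in the same way. The digit products of DeepBET are 1-fair.

Fair bits exist by the necklace theorem [Goldberg and West, 1985, Alon and West, 1986]. It states that if beads of $k$ colors lie on a line, with an even number of each color, then at most $k$ cuts give intervals that two parties can share so that each receives half of every color. The idea of a division that stays fair whatever the value of a nuisance goes back to the problem of the Nile [Fisher, 1936].

**Algorithm 1** Necklace binary expansion test

**Input:** residuals, $k$, $\tau$, and a depth $d$ with $2^d>k$.

1. Divide the line into $2^d$ cells at the empirical quantiles of the $\hat\epsilon_i$. For $0\le j<k$, place a bead of color $j$ at each $\hat\epsilon_i+j\tau$.
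2. For each union $W$ of $k+1$ cells, take the beads in $W$ and drop the leftmost bead of each color that has an odd count. Bisect the rest with at most $k$ cuts, using a fixed rule to choose among solutions. Let $\hat\phi_W$ be $\pm1$ on the two shares of $W$ and $0$ outside $W$.
3. Construct $\hat\phi_{W^c}$ in the same way. Record the two $k$-fair bits $\hat\phi_W\pm\hat\phi_{W^c}$.
4. Repeat Steps 1–3 for the $\hat\nu_i$.
5. Compute $\hat S=\sum_i\hat\phi(\hat\epsilon_i)\hat\psi(\hat\nu_i)$ for every pair of recorded bits. Reject if some $n^{-1/2}|\hat S|$ exceeds the Bonferroni normal critical value.

**Theorem 4.** *Assume (C1), and consider any sequence in $\mathcal E_{2k}(\gamma,\gamma)$.*

*(i) Under $H_0$, $n^{-1/2}\hat S\to N(0,1)$ for every pair of $k$-fair bits. Hence Algorithm 1 has asymptotic size at most its nominal level.*

*(ii) Let $\chi$ be a joint density with marginals $F$ and $G$ that is not almost everywhere of the form*
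$$\sum_{j=1}^k\big\{F^{(j)}(x)\,b_j(y)+a_j(x)\,G^{(j)}(y)\big\}.\tag{3}$$
*Suppose $(\epsilon,\nu)$ has density $(1-\theta_n)F'(x)G'(y)+\theta_n\chi(x,y)$, where $0<\theta_n\le1$ and $\sqrt n\,\theta_n\to\infty$. Then, for every sufficiently large fixed $d$, the power of Algorithm 1 tends to 1.*

For a given rate $n^{-\alpha}$, take $k>1/(4\alpha)$ and $\gamma=\min\{\alpha,1/(2k)\}$. The densities (3) have rank at most $2k$. Every alternative of infinite rank is therefore detected, including a Gaussian density with fixed nonzero correlation.

Condition (C1) can always be enforced by adding independent Gaussian noise to each residual. This preserves both independence and dependence, because the Gaussian characteristic function has no zeros.

## 3 Numerical illustrations

The values below follow from the formulas above; no simulation is involved. When $\alpha=\beta$, an interaction is valid exactly when $\alpha$ exceeds the entry in this table.

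| $\mathbf a$ | $\mathbf b$ | Gaussian noise | Logistic noise |
|---|---|---|---|
| {1} | {1} | 1/4 | 1/4 |
| {1,2} | {1} | 1/6 | 1/6 |
| {1,2,3} | {1} | 1/4 | 1/8 |
| {1,2,3} | {1,2,3} | 1/4 | 1/12 |
| {1,2,3,4} | {1,2,3,4} | 1/8 | 1/16 |

**The dry eye interaction.** The second row is the interaction that [Yang et al., 2025] report for their dry eye data. Here $\Lambda_{\{1,2\}}(q)=2q(1/4)-2q(3/4)$, which vanishes for every symmetric $F$. For such noise, $L^3$ rates with $\alpha>1/6$ suffice.

**A free cumulant.** In the third row, take standard logistic noise and $\delta=\eta=n^{-1/8}\xi$, with $\xi$ bounded and centered. The limiting mean of $n^{-1/2}\hat S_{\mathbf{ab}}$ is
$$\tfrac3{128}\{E\xi^4-2(E\xi^2)^2\}.$$
It vanishes when $\xi$ is semicircular.

**The effect of ranking.** Choose a smooth positive $q$ that equals $u(1-u)$ near the endpoints. Require $(q,q',q'')$ to equal $(1,1,-1)$, $(2,0,0)$ and $(1,-1,-1)$ at $1/4$, $1/2$ and $3/4$, respectively. Then $\Lambda_{\{2\}}$ annihilates $q_1,q_2,q_3$ but not $q'q_2$. The order is 3, although Neyman orthogonality alone would predict at least 4.

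## 4 Discussion

Binary interactions differ in their sensitivity to regression error, and the order measures this difference exactly. The number of digits is the order precisely for logistic noise. Necklace splitting gives comparable protection when the noise is unknown.

The positive results use $L^{k+l}$ or $L^{2k}$ rates, which are stronger than mean-square rates; [Jin et al., 2025] make an assumption of the same kind. We also require additive noise independent of $Z$, a single sample split and a fixed depth. Exhaustive search implements Algorithm 1 in polynomial time for fixed $k$ and $d$. We have not optimized its cost or studied its finite-sample power.

## Appendix A. Proofs

Condition (C1) is assumed throughout. Write $f=F'$. Then $f$ and all its derivatives are bounded and vanish at $\pm\infty$.

Let $\mathcal C$ be the class of left-continuous step functions with values in $\{-1,0,1\}$ and at most a fixed number of jumps. All bits are taken in this class. For $\phi\in\mathcal C$, put
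$$M_\phi(t)=\int\phi(x)f(x-t)\,dx .$$
Define $\tilde M_\psi$ in the same way from $G$. We have $\|M_\phi^{(j)}\|_\infty\le\|f^{(j)}\|_1$ for all $j$ and $\phi$.

**Lemma 1.** *For independent real random variables $\xi_i$ and constants $c_i$,*
$$E\sup_{\phi\in\mathcal C}\Big|\sum_ic_i\{\phi(\xi_i)-E\phi(\xi_i)\}\Big|^2\le C\sum_ic_i^2,$$
*where $C$ depends only on the bound on the number of jumps.*

**Proof of Lemma 1:** It suffices to treat the indicators $1\{\cdot\le x\}$. Symmetrization bounds the left side by $4E\sup_x|\sum_i\sigma_ic_i1\{\xi_i\le x\}|^2$, where the $\sigma_i$ are independent random signs. Given the $\xi_i$, these sums are partial sums of a martingale. Doob's inequality gives the bound $16\sum c_i^2$. ∎

The next lemma allows the cut points to be chosen by any symmetric rule. Its proof uses permutations within blocks of nearly equal confounder values, an idea familiar from local permutation tests [Kim et al., 2022].

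**Lemma 2.** *Assume $H_0$, and let $\delta,\eta\to0$ in probability. Let $\hat\phi,\hat\psi\in\mathcal C$ take values $\pm1$ and be determined by the unordered $\hat\epsilon_i$ and the unordered $\hat\nu_i$, respectively. Suppose $A_i=\hat\phi(\hat\epsilon_i)$ and $B_i=\hat\psi(\hat\nu_i)$ satisfy $\sum A_i=\sum B_i=0$. Then*
$$n^{-1/2}\sum_iA_iB_i-\hat\Delta\to N(0,1),\qquad \hat\Delta=n^{-1/2}\sum_iM_{\hat\phi}(\delta_i)\tilde M_{\hat\psi}(\eta_i).$$
*Finitely many such statistics have independent limits if any two of them satisfy $\sum A_iA_i'=0$ or $\sum B_iB_i'=0$.*

**Proof of Lemma 2:** Choose $r\to0$ with $r\ge n^{-1/2}$ and $P(|\delta|>r)\to0$. Let $L=\lceil r^{-1/2}\rceil$ and $\mathcal Z=(\delta_i,\eta_i)_{i\le n}$.

Sort the indices with $|\delta_i|\le r$ by $\delta_i$, and group consecutive ones into blocks of size $L$. Make every remaining index a singleton block. There are $o_p(n)$ blocks in total. If $\delta_i^*$ is the smallest value of $\delta$ in the block of $i$, then
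$$\sum_i|\delta_i-\delta_i^*|\le2rL\to0.\tag{4}$$
Write $\bar A_i,\bar B_i$ for averages over the block of $i$. Put $M_i=M_{\hat\phi}(\delta_i)$ and $\tilde M_i=\tilde M_{\hat\psi}(\eta_i)$.

*Step 1.* Lemma 1, applied given $\mathcal Z$, and $\sum A_i=0$ yield $n^{-1}\sum M_i=o_p(1)$. Since $|M_i-M_{\hat\phi}(0)|\le C\min(|\delta_i|,1)$, we obtain $M_{\hat\phi}(0)=o_p(1)$ and then $\sum M_i^2=o_p(n)$. Applying Lemma 1 in each block $J$ gives
$$\sum_i\bar A_i^2\le2\sum_iM_i^2+2\sum_J|J|^{-1}\Big|\sum_{i\in J}(A_i-M_i)\Big|^2=o_p(n).\tag{5}$$
The same bound holds for $\bar B_i$.

*Step 2.* Let $T=\sum(A_i-\bar A_i)(B_i-\bar B_i)$. Then
$$\sum_i A_iB_i-\sqrt n\hat\Delta-T=\sum_i(A_i-M_i)\bar B_i+\sum_iM_i(\bar B_i-B_i)+\sum_iM_i(B_i-\tilde M_i).$$
For the first sum, apply Lemma 1 given $\mathcal Z$ and the $\nu_i$, with $c_i=\bar B_i$. For the third, apply it given $\mathcal Z$ and the $\epsilon_i$, with $c_i=M_i$. Both sums are $o_p(\sqrt n)$ by Step 1. The second sum is unchanged when $M_i$ is replaced by $M_i-M_{\hat\phi}(\delta_i^*)$, so it is $o(1)$ by (4).

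*Step 3.* Replace $\hat\epsilon_i$ by $\epsilon_i+\delta_i^*$. This changes the joint law of $\mathcal Z$ and the residuals by at most $\|f'\|_1\sum|\delta_i-\delta^*_i|\le2rL\|f'\|_1\to0$ in total variation. We may therefore work under the new law, where (5) still holds.

Condition on $\mathcal Z$, the $\hat\nu_i$, and the unordered $\hat\epsilon_i$ in each block. This fixes $\hat\phi$, and the $A_i$ are uniformly and independently permuted within blocks. Thus $T$ is a sum of independent centered block terms, each bounded by $L=o(\sqrt n)$.

In a block of size $L$, the terms of two such statistics have covariance
$$\frac{L^2}{L-1}\,(\overline{AA'}-\bar A\bar A')\,(\overline{BB'}-\bar B\bar B').$$
By (5), each total variance is $n+o_p(n)$. Applying (5) also to $AA'$ or $BB'$ shows that each total covariance is $o_p(n)$. Lindeberg's theorem and the Cramér–Wold device finish the proof. ∎

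The following is a Cornish–Fisher type expansion, obtained by Lagrange inversion as in [Hill and Davis, 1968]. Let $F_\delta(x)=EF(x-\delta)$ and $\mu_i=E\delta^i$, and put
$$b_\pi=\frac{(-1)^{|\pi|+m}}{m!\,j!\,i_1!\cdots i_m!}.$$

**Lemma 3.** *Fix $N\ge1$. Let $E\delta=0$ and $\|\delta\|_N\le r$, with $r$ sufficiently small. Let $\phi=w_{\mathbf a}\circ F_\delta$. Then $EM_\phi(\delta)=0$ and, uniformly in $t\in\mathbb R$,*
$$M_\phi(t)-M_\phi(0)=\sum_{|\pi|<N}b_\pi\,\Lambda_{\mathbf a}(K_\pi)\,t^j\mu_{i_1}\cdots\mu_{i_m}+O\{(|t|+r)^N\}.\tag{6}$$

**Proof of Lemma 3:** The first claim holds because $F_\delta(\epsilon+\delta)$ is uniform. For the second, note that
$$M_\phi(t)=w_{\mathbf a}(1)-\sum_sc_sF\{F_\delta^{-1}(u_s)-t\}.\tag{7}$$
Fix a jump point $u$, and put $y=F_\delta^{-1}(u)$ and $v=F(y)$. Taylor's theorem gives
$$F(y-t)-F(y)=\sum_{1\le j<N}\frac{(-t)^j}{j!}q_j(v)+O(|t|^N).\tag{8}$$
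Putting $t=\delta$ and taking expectations gives
$$u=v+H(v)+O(r^N),\qquad H=\sum_{2\le i<N}\frac{(-1)^i\mu_i}{i!}\,q_i .$$
We have $|v-u|\le\|f\|_\infty r$, and $H$ and $H'$ are $O(r^2)$ near $u$. Hence $v=v^*+O(r^N)$, where $v^*$ is the solution of $u=v^*+H(v^*)$ near $u$. By the implicit function theorem, $v^*$ is smooth in the $\mu_i$.

By Lagrange's formula, the Taylor series of $q_j(v^*)$ in the $\mu_i$ is
$$q_j(u)+\sum_{m\ge1}\frac{(-1)^m}{m!}\frac{d^{m-1}}{du^{m-1}}\{q_j'(u)H(u)^m\}.\tag{9}$$
Each coefficient involves only finitely many derivatives at $u$, so the formula applies to smooth functions as well as analytic ones. Since $|\mu_i|\le r^i$, keeping the monomials with $i_1+\dots+i_m<N-j$ leaves an error $O(r^{N-j})$. Substituting into (8) and (7) proves (6). ∎

**Lemma 4** (Prouhet's identity). *Let $k=|\mathbf a|$. The integral $\int_0^1w_{\mathbf a}(u)(u-\frac12)^jdu$ is nonnegative. It is zero if $j<k$ or $j-k$ is odd, and it equals $k!\prod_{i\in\mathbf a}2^{-i-1}$ if $j=k$.*

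**Proof of Lemma 4:** Expand $(\sum_i2^{-i-1}\rho_i)^j$. A product of digits integrates to 1 against $w_{\mathbf a}$ if the positions occurring an odd number of times form the set $\mathbf a$. Otherwise it integrates to 0. ∎

**Proof of Theorem 1:** Center $\delta$ and $\eta$. This leaves the ranks unchanged and at most doubles the norms. Let $\phi=w_{\mathbf a}\circ F_\delta$ and $\psi=w_{\mathbf b}\circ G_\eta$.

*Step 1.* The statistic $\hat S_{\mathbf{ab}}$ has the form in Lemma 2, where $\hat\phi$ is obtained from $\phi$ by replacing each $F_\delta^{-1}(u_s)$ with the sample quantile. Since $F_\delta'\to f>0$ uniformly, these quantiles differ by $O_p(n^{-1/2})$. By (7), $\|M_{\hat\phi}-M_\phi\|_\infty=O_p(n^{-1/2})$, and similarly for $\psi$.

The variables $M_\phi(\delta)$ and $\tilde M_\psi(\eta)$ are bounded and tend to zero in probability. We may therefore replace $\hat\phi,\hat\psi$ by $\phi,\psi$ in $\hat\Delta$ at a cost $o_p(1)$. Chebyshev's inequality and Lemma 2 then give
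$$n^{-1/2}\hat S_{\mathbf{ab}}-\Delta_n\to N(0,1),\qquad \Delta_n=\sqrt n\,E\{M_\phi(\delta)\tilde M_\psi(\eta)\}.\tag{10}$$
Distinct interactions have independent limits, because $w_{\mathbf a}w_{\mathbf a'}=w_{\mathbf a\triangle\mathbf a'}$ sums to zero over the ranks when $\mathbf a\ne\mathbf a'$.

*Step 2.* Apply Lemma 3 with $N=k$. Every term of the sum in (6) vanishes. Since $M_\phi(\delta)$ is centered, it follows that $\|M_\phi(\delta)\|_{(k+l)/k}=O(n^{-k\alpha})$. Likewise $\|\tilde M_\psi(\eta)\|_{(k+l)/l}=O(n^{-l\beta})$. Hölder's inequality gives $\Delta_n=O(n^{1/2-k\alpha-l\beta})$, which proves (i).

*Step 3.* Let $k=\kappa_F(\mathbf a)$ and take $N=k+1$. Only terms of size $k$ remain in (6). Tuples giving the same monomial differ by a permutation of $i_1,\dots,i_m$, and they have the same coefficient. Hence the sum is a nonzero polynomial in $t$ and the $\mu_i$, and it is divisible by $t$.

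The moment vectors $(\mu_2,\dots,\mu_k)$ of centered positive densities on $[-1,1]$ contain an open set. To see this, perturb the uniform density by Legendre polynomials of degrees $2,\dots,k$. So for some such density $\omega$, the sum is a nonconstant polynomial in $t$. Subtract its $\omega$-mean and call the result $\Pi$. Choose $\tilde\omega$ and $\tilde\Pi$ in the same way for $G$ and $\mathbf b$.

For small $c>0$, let $(\xi,\zeta)$ have density
$$\omega(x)\tilde\omega(y)\{1+c\,\Pi(x)\tilde\Pi(y)\}.$$
Its marginals are $\omega$ and $\tilde\omega$. It can be realized as a function of $Z$ because $Z$ has no atoms. With $(\delta,\eta)=(n^{-\alpha}\xi,n^{-\beta}\zeta)$, Lemma 3 gives
$$\Delta_n=n^{1/2-k\alpha-l\beta}\Big\{c\int\Pi^2\omega\int\tilde\Pi^2\tilde\omega+o(1)\Big\}.$$
The constant is positive, so (10) proves (ii). ∎

**Proof of Theorem 2:** If $K$ is absolutely continuous on $[0,1]$ and vanishes at both endpoints, integration by parts gives
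$$\Lambda_{\mathbf a}(K)=\int_0^1w_{\mathbf a}K'.\tag{11}$$
By (C1), this applies to every $q_j$.

*Step 1.* Suppose $q$ is a polynomial of degree $D$. It is nonzero and vanishes at 0 and 1, so $D\ge2$. By induction, $q_i$ is divisible by $q$ and has degree exactly $i(D-1)+1$.

The product $q_j'q_{i_1}\cdots q_{i_m}$ is then divisible by $q^m$ and has degree $|\pi|(D-1)+m$. So every $K_\pi$ is divisible by $q$, and $K_\pi'$ has degree exactly $|\pi|(D-1)$.

By (11) and Lemma 4, $\Lambda_{\mathbf a}(K_\pi)$ is zero when $|\pi|(D-1)<|\mathbf a|$ and nonzero when $|\pi|(D-1)=|\mathbf a|$. Therefore $\kappa_F(\mathbf a)\ge\lceil|\mathbf a|/(D-1)\rceil$, with equality when $D-1$ divides $|\mathbf a|$. Taking $|\mathbf a|=(D-1)\lceil k/(D-1)\rceil$ gives the stated minimum.

*Step 2.* Suppose $\kappa_F(\mathbf a)\ge2$ whenever $|\mathbf a|\ge k$, so that $\int w_{\mathbf a}q'=0$ for these $\mathbf a$. The indicator of a dyadic interval $I$ of length $2^{-s}$ is a polynomial in $\rho_1,\dots,\rho_s$. Hence
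$$\int_I\rho_{s+1}\cdots\rho_{s+k}\,q'=0 .$$
Let $I$ shrink to a point $u\in(0,1)$. By Taylor expansion about the midpoint of $I$ and Lemma 4, the integral equals
$$|I|^{k+1}\Big\{q^{(k+1)}(u)\prod_{i=1}^k2^{-i-1}+o(1)\Big\}.$$
Thus $q^{(k+1)}\equiv0$. Consequently the minimum is 1 whenever $q$ is not a polynomial. For $k=2$, this step amounts to the known fact that parabolas are the only smooth functions in the Takagi class [Kôno, 1987].

*Step 3.* We have $D=2$ exactly when $q$ is a multiple of $u(1-u)$, that is, when $F$ is logistic. Step 1 shows that (a) implies (b), and (b) implies (c). The formula for the minimum with $k=2$ shows that (c) implies (a).

*Step 4.* Let $F$ be standard Gaussian and $z=F^{-1}$. Then $q'=-z$ and $q_2'=z^2-1$.

The function $z$ is odd about $1/2$ and satisfies $z'=\sqrt{2\pi}\,e^{z^2/2}$. By induction, all its odd Taylor coefficients at $1/2$ are positive. Since $z$ is analytic on $(0,1)$, Pringsheim's theorem shows that the series converges there. Hence $z^2$ has positive coefficients in every even degree at least 2. Both series may be integrated termwise against $w_{\mathbf a}$, because $|z|$ and $z^2$ are integrable.

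By (11) and Lemma 4, $\Lambda_{\mathbf a}(q)<0$ for odd $|\mathbf a|$. For even $|\mathbf a|$, we get $\Lambda_{\mathbf a}(q)=0$ and $\Lambda_{\mathbf a}(q_2)>0$. ∎

**Proof of Theorem 3:** Apply Lemma 3 with $N=k+1$. By Theorem 2, only terms of size $k$ remain. For these, (11) and Lemma 4 show that $\Lambda_{\mathbf a}(K_\pi)$ is $C_{\mathbf a}$ times the coefficient of $u^{k+1}$ in $K_\pi$.

Here $q=u(1-u)$, so $q_i$ has leading term $(-1)^ii!\,u^{i+1}$. The leading term of $K_\pi$ is obtained by replacing each $q_i$ with this monomial. After the replacement, $H(v)$ becomes $\sum_{i\ge2}\mu_iv^{i+1}$, where indices $i>k$ do not affect the terms of size $k$.

Reading (8) and (9) as identities of formal power series now gives
$$\sum_\pi b_\pi\,(\text{leading term of }K_\pi)\,t^j\mu_{i_1}\cdots\mu_{i_m}=\sum_{j\ge1}t^jv^{j+1}=\frac v{1-tv}-v,$$
where $u=\sum_{i\ge0}\mu_iv^{i+1}$. By (1), the coefficient of $u^{k+1}$ is $P_k^\delta(t)-P_k^\delta(0)$.

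Since $E\{v/(1-\delta v)\}=u$, we have $EP_k^\delta(\delta)=0$. Centering (6) therefore gives
$$M_\phi(\delta)=C_{\mathbf a}P_k^\delta(\delta)+O(n^{-(k+1)\alpha}),\qquad P_k^\delta(\delta)=O(n^{-k\alpha}).$$
Insert this and its analogue for $\eta$ into (10). The resulting error is $O(n^{1/2-k\alpha-l\beta-\min(\alpha,\beta)})=o(1)$.

Finally, $E\{\delta v/(1-\delta v)\}=u/v-1$. Comparing coefficients in (1) yields $E\{\delta P_k^\delta(\delta)\}=R_{k+1}(\delta)$. ∎

**Proof of Theorem 4:** Let $E'$ denote expectation over a fresh copy of $(\delta,\eta)$, with the data held fixed.

*Step 1.* Apply Lemma 1 to the i.i.d. variables $\hat\epsilon_i+j\tau$. By (2) and $\gamma\le1/(2k)$,
$$E'M_{\hat\phi}(\delta+j\tau)=O_p(n^{-1/2})=O_p(\tau^k),\qquad0\le j<k .$$
Put $\Pi(s)=\sum_{i<k}M_{\hat\phi}^{(i)}(0)\tau^is^i/i!$, so that $|M_{\hat\phi}(\tau s)-\Pi(s)|\le C\tau^k|s|^k$.

The polynomial $\bar\Pi(s)=E'\Pi(s+\delta/\tau)$ has degree less than $k$ and is $O_p(\tau^k)$ at $s=0,\dots,k-1$. By interpolation, its coefficients are $O_p(\tau^k)$. The map $\Pi\mapsto\bar\Pi$ is triangular with unit diagonal. Its entries are bounded because $\|\delta/\tau\|_{2k}=O(1)$, so its inverse is bounded. Hence
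$$M^{(i)}_{\hat\phi}(0)=O_p(\tau^{k-i})\quad(i<k),\qquad \sup_t\frac{|M_{\hat\phi}(t)|}{(|t|+\tau)^k}=O_p(1).\tag{12}$$
This argument uses only the marginal law of the $\hat\epsilon_i$. It therefore holds under the alternatives in (ii), and it applies to $\hat\phi_W$ as well.

By (12), its analogue for $\hat\psi$, and the Cauchy–Schwarz inequality, $\hat\Delta=O_p(\sqrt n\,\tau^{2k})=o_p(1)$. Lemma 2 proves (i).

*Step 2.* Let $e(x)=(F'(x),\dots,F^{(k)}(x))^T$. For points $x_0,\dots,x_k$, put $\lambda_i=(-1)^i\det(e(x_j))_{j\ne i}$, so that $\sum_i\lambda_ie(x_i)=0$. Define $\tilde\lambda_j$ in the same way from $G$ and $y_0,\dots,y_k$. Let
$$\Gamma=\sum_{i,j=0}^k\lambda_i\tilde\lambda_j\,\chi(x_i,y_j).$$

The components of $e$ are linearly independent, as their Fourier transforms near zero show. So $\lambda_0\tilde\lambda_0\ne0$ on a nonempty open set of $(x_1,\dots,x_k,y_1,\dots,y_k)$.

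Suppose $\Gamma=0$ almost everywhere. By Fubini's theorem, we can fix a point of this open set and solve $\Gamma=0$ for $\chi(x_0,y_0)$, for almost all $(x_0,y_0)$. For $i\ge1$, $\lambda_i$ is linear in $e(x_0)$, and similarly for $\tilde\lambda_j$. The solution therefore has the excluded form (3).

Hence $\Gamma\ne0$ on a set of positive measure. Fix distinct $x_i$ and distinct $y_j$ with $\Gamma\ne0$ such that every $(x_i,y_j)$ is a Lebesgue point of $\chi$.

*Step 3.* Let $I_i$ be the depth-$d$ quantile cell of $F$ that contains $x_i$. For large $d$ these cells are distinct, with lengths between $c2^{-d}$ and $C2^{-d}$. Let $W$ be the union of the corresponding empirical cells. Their endpoints converge in probability to those of the $I_i$. Put $s_i=2^d\int_{I_i}\hat\phi_W$, and define $\tilde W$ and $\tilde s_j$ in the same way for $G$.

Below, $o_p(1)$ refers to $n\to\infty$ with $d$ fixed. The symbol $o_d(1)$ denotes a term bounded by a deterministic quantity that tends to zero as $d\to\infty$.

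The $k$ cuts leave at least one of the $k+1$ cells uncut, so $c-o_p(1)\le\max_i|s_i|\le C$. Since $M_\phi^{(i)}(0)=(-1)^i\int\phi f^{(i)}$, (12) gives $\int\hat\phi_We=o_p(1)$. By continuity of $e$,
$$\sum_is_ie(x_i)=o_d(1)+o_p(1).$$
Because $\Gamma\ne0$, we have $\lambda\ne0$. So the matrix $(e(x_i))_i$ has rank $k$, and $\lambda$ spans its kernel. Thus $s=\sigma\lambda+o_d(1)+o_p(1)$, where $\sigma$ is bounded and $|\sigma|\ge c'-o_d(1)-o_p(1)$ for some $c'>0$ independent of $d$. The same holds for $\tilde s$, with a factor $\tilde\sigma$.

The Lebesgue point property now gives
$$4^d\iint\hat\phi_W\hat\psi_{\tilde W}\chi=\sum_{i,j}s_i\tilde s_j\chi(x_i,y_j)+o_d(1)+o_p(1)=\sigma\tilde\sigma\,\Gamma+o_d(1)+o_p(1).$$
For each large fixed $d$, this integral is bounded away from zero with probability tending to 1.

*Step 4.* A bivariate empirical distribution function has supremum error $O_p(n^{-1/2})$, uniformly in the underlying law [Kiefer, 1961]. Also, translation of $\chi$ is continuous in $L^1$. Therefore, uniformly over $\phi,\psi\in\mathcal C$,
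$$\frac1n\sum_i\phi(\hat\epsilon_i)\psi(\hat\nu_i)=(1-\theta_n)E'\{M_\phi(\delta)\tilde M_\psi(\eta)\}+\theta_n\Big\{\iint\phi\,\psi\,\chi+o(1)\Big\}+O_p(n^{-1/2}).$$
Take $\phi=\hat\phi_W$ and $\psi=\hat\psi_{\tilde W}$. By (12), the first term is $O_p(\tau^{2k})=o_p(n^{-1/2})$. Step 3 and $\sqrt n\,\theta_n\to\infty$ then show that
$$n^{-1/2}\Big|\sum_i\hat\phi_W(\hat\epsilon_i)\hat\psi_{\tilde W}(\hat\nu_i)\Big|\to\infty$$
in probability. This sum is the average of four statistics computed in Algorithm 1. Their maximum in absolute value, divided by $\sqrt n$, therefore diverges as well. This proves (ii). ∎
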